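\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[2]

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Din}{D^{\mathrm{in}}}
\newcommand{\Dout}{D^{\mathrm{o}}}
\newcommand{\Dhes}{D^{\mathrm{h}}}

\begin{document}

\title{MAML-based Federated Learning in Mobile Edge Networks --- A Corrected Convergence Bound with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated Learning (FL) can be combined with Model-Agnostic Meta-Learning (MAML) to train personalized models over unreliable wireless links. You, Guo, Feng, Yang and Quek stated a convergence bound for this method. We show that their bound is false as printed, even up to an absolute constant, so it cannot be proved in its stated generality. We then give a short, self-contained proof of a corrected bound for the same algorithm, with non-convex losses and arbitrary decoding probabilities. The proof consists of one product identity, one variance decomposition and one descent step. The printed inequality follows, with its printed constants, when the links are symmetric, two thirds of the users are decoded in each round, and the inner batch is large enough. One-dimensional examples show that none of these three conditions can be omitted, and that both error floors in the corrected bound are necessary up to absolute constants.
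\end{abstract}

\begin{IEEEkeywords}
Convergence analysis, counterexamples, federated learning, meta-learning, unreliable links
\end{IEEEkeywords}

\section{Introduction}\label{sec:1}

\IEEEPARstart{M}{obile} user equipments (UEs) hold data that are useful for learning but often too private to upload. Federated Learning (FL)~\cite{mcmahan} leaves these data in place and lets a base station (BS) average the model updates. Because the data differ among UEs, one common model may serve some of them badly. Model-Agnostic Meta-Learning (MAML)~\cite{finn} instead learns a starting point that every UE can adapt by one gradient step. Fallah, Mokhtari and Ozdaglar~\cite{fallah} analysed the combination of the two, called Per-FedAvg, under uniform selection of the UEs.

In a mobile edge network, however, the BS can average only the updates that it decodes. Theorem~1 of You \emph{et al.}~\cite{you} addresses this situation, and their AutoFL design is based on it. Its proof follows~\cite{fallah}. It imports four lemmas, introduces several local steps and a virtual average of the local models, splits the update into four parts, and finally sets the number of local steps to one. Related analyses include that of Yue \emph{et al.}~\cite{yue}, who bound the one-round progress under non-uniform selection, and that of Beikmohammadi \emph{et al.}~\cite{beik}, who simplify the scheme of~\cite{fallah} for reinforcement learning by using full participation and surely bounded estimates.

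Our aim is a simple proof of the theorem of~\cite{you}. The statement has to be changed first, because it is false. It multiplies every error term by a factor that equals $1/n$ for $n$ UEs with equal links. But the bias of the MAML gradient estimate does not average out over the UEs, the selection noise depends on how many UEs are decoded, and unequal links change the objective that is being minimized.

The corrected statement is easy to prove. All UEs differentiate at the same point, so a round is one step of biased stochastic gradient descent, and only the mean and the variance of that step matter. No drift lemma, virtual iterate or sampling-without-replacement formula is needed. Moreover, the meta-gradient is a matrix times a vector, and a single two-term identity for such products gives its smoothness, its sampling error and its spread among the UEs. For the sampling error the two terms are orthogonal, which avoids the three-term expansion used in~\cite{yue}. The resulting proof relies on no lemma from another paper.

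The underlying ideas have precedents. Our three lemmas are versions of those in~\cite{fallah}, and the splitting of products, including the comparison with the averaged loss, follows that work; see also~\cite{yue}. The descent step is that of Ajalloeian and Stich~\cite[Lemma~2]{stich}. The second-order estimate of the bias appears for function values in~\cite{hu} and for meta-policy gradients in~\cite{beik}. Chi-square terms caused by unequal weights appear in~\cite{fednova,outage}, the covariance of the weights is studied in~\cite{fraboni}, and our second example adapts the quadratic example of~\cite{xiang}. We know of no earlier correction of~\cite{you}.

This paper contributes the following.
\begin{itemize}
\item We prove a corrected bound directly from the assumptions, for any distribution of the decoded set (Theorem~\ref{thm:1}).
\item We deduce the inequality of~\cite{you}, exactly as printed, under three explicit conditions (Corollary~\ref{cor:1}).
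\item We disprove that inequality when any one of the conditions is dropped (Propositions~\ref{prop:1} and~\ref{prop:2}). In the first example the algorithm never leaves a non-stationary point.
\end{itemize}

Section~\ref{sec:2} describes the model and the claimed bound. Section~\ref{sec:3} states the corrected bound and its consequences, Section~\ref{sec:4} gives the counterexamples, and Section~\ref{sec:5} concludes. The Appendix contains the whole proof of the corrected bound.

\section{System Model and Problem Formulation}\label{sec:2}

We use the model of~\cite{you}, with one BS and $n$ UEs. Norms are Euclidean for vectors and spectral for matrices. For a random vector we write $\Var X=\E\|X-\E X\|^2$.

\subsection{Machine Learning Model}

UE $i$ has the loss $f_i(w)=\E_x\,l_i(w;x)$, where $w\in\R^m$ and $x$ is a uniformly chosen point of its dataset. Put $f=\frac1n\sum_i f_i$. For an adaptation rate $\alpha>0$, the objective is
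\begin{equation*}
F=\frac1n\sum_{i=1}^nF_i,\qquad F_i(w)=f_i(w-\alpha\nabla f_i(w)).
\end{equation*}
The chain rule gives $\nabla F_i(w)=A_ig_i$, where
\begin{equation}\label{eq:factors}
\begin{gathered}
A_i=I-\alpha\nabla^2f_i(w),\qquad g_i=\nabla f_i(\theta_i),\\
\theta_i=w-\alpha\nabla f_i(w).
\end{gathered}
\end{equation}
The UE computes the estimate $\tilde\nabla F_i(w)=\tilde A_i\tilde g_i$, where
\begin{gather*}
\tilde A_i=I-\alpha\tilde\nabla^2f_i(w;\mathcal D_i^{\mathrm h}),\qquad
\tilde g_i=\tilde\nabla f_i(\tilde\theta_i;\mathcal D_i^{\mathrm o}),\\
\tilde\theta_i=w-\alpha\tilde\nabla f_i(w;\mathcal D_i^{\mathrm{in}}).
\end{gather*}
Here $\tilde\nabla f_i$ and $\tilde\nabla^2f_i$ are the means of $\nabla l_i$ and $\nabla^2l_i$ over the indicated batch. All batches are fresh and mutually independent. Their sizes may vary with the UE and the round, and are at least $\Dhes$, $\Dout$ and $\Din$, respectively. We use only that the mean of a batch of $D$ vectors is unbiased and has at most $1/D$ times the variance of one sample. This holds for sampling with or without replacement.

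\subsection{Communication Model}

Let $S_k$ be the set of UEs that are selected and decoded in round $k$. Its distribution is determined by the scheduler, the channels and the given transmit powers. The sets $S_k$ are independent of one another and of the batches. As in~\cite{you}, put $q_k^i=\mathbb P(i\in S_k)$ and
\begin{equation*}
U_k^i=\frac{q_k^i}{\sum_jq_k^j},\qquad U_i=\max_kU_k^i,\qquad Q=\sum_{i=1}^nU_i^2.
\end{equation*}
The update in~\cite{you} is undefined if nothing is decoded. We repeat such a round without counting it, which leaves $U_k^i$ unchanged.

Averaging the decoded local models gives
\begin{equation}\label{eq:update}
w_{k+1}=w_k-\beta\sum_{i=1}^na_k^i\,\tilde\nabla F_i(w_k),
\end{equation}
where $a_k^i=1/|S_k|$ for $i\in S_k$ and $a_k^i=0$ otherwise. Thus the average denoted by $\bar w_k$ in~\cite{you} is $w_k$. The appendix of~\cite{you} works with the deterministic weights $a_k^i=U_k^i$ instead. To cover both versions, we allow the $a_k$ to be any random probability vectors that are independent of one another and of the batches.

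\subsection{Problem Formulation}

Let $\Delta=F(w_0)-\inf F<\infty$. The quantity to be bounded is
\begin{equation*}
G_K=\frac1K\sum_{k=0}^{K-1}\E\|\nabla F(w_k)\|^2.
\end{equation*}
If $G_K\le\epsilon$, a uniformly chosen iterate is an $\epsilon$-approximate first-order stationary point. Theorem~1 of~\cite{you} asserts, for $\alpha\in(0,1/L]$, that
\begin{equation}\label{eq:claim}
G_K\le\frac{4\Delta}{\beta K}+Q\Big(\beta L_F(\sigma_F^2+\gamma_F^2)+\frac{\alpha^2L^2\sigma_G^2}{\Din}\Big),
\end{equation}
with the constants defined in the next section. Its proof also assumes $\beta\le1/(2L_F)$. We ask when \eqref{eq:claim} is true, and what replaces it in general.

\section{Convergence Analysis of MAML-based FL}\label{sec:3}

\subsection{Preliminaries}

Throughout, $\alpha\in(0,1/L]$ and the following hold for all $i$ and $w$.

\begin{assum}\label{as:1}
The loss $f_i$ is of class $C^2$, its gradient is $L$-Lipschitz, and $\|\nabla f_i(w)\|\le B$.
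\end{assum}

\begin{assum}\label{as:2}
The Hessian $\nabla^2f_i$ is $\rho$-Lipschitz.
\end{assum}

\begin{assum}\label{as:3}
A single data point satisfies
\begin{align*}
\E_x\|\nabla l_i(w;x)-\nabla f_i(w)\|^2&\le\sigma_G^2,\\
\E_x\|\nabla^2l_i(w;x)-\nabla^2f_i(w)\|^2&\le\sigma_H^2.
\end{align*}
\end{assum}

\begin{assum}\label{as:4}
The losses of the UEs satisfy
\begin{align*}
\tfrac1n\textstyle\sum_i\|\nabla f_i(w)-\nabla f(w)\|^2&\le\gamma_G^2,\\
\tfrac1n\textstyle\sum_i\|\nabla^2f_i(w)-\nabla^2f(w)\|^2&\le\gamma_H^2.
\end{align*}
\end{assum}

With the abbreviations
\begin{equation*}
v=\frac{\alpha^2\sigma_G^2}{\Din},\qquad s=\frac{\sigma_G^2}{\Dout}+L^2v,
\end{equation*}
the last term in the parentheses of \eqref{eq:claim} is $L^2v$, and the constants of~\cite{you} are
\begin{gather*}
L_F=4L+\alpha\rho B,\qquad \gamma_F^2=3\alpha^2B^2\gamma_H^2+192\gamma_G^2,\\
\sigma_F^2=12s+3(B^2+s)\alpha^2\sigma_H^2/\Dhes.
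\end{gather*}

\begin{rem}
The gradient bound $B$ enters the constants of~\cite{you}, but it is stated only in~\cite{fallah}, whose assumptions that paper adopts. Also, \cite{you} defines $\Din,\Dout,\Dhes$ as the largest batch sizes among the UEs. They have to be the smallest, since enlarging the batches of one UE does not improve the estimate of another. Our counterexamples use common batch sizes, so they apply to either reading.
\end{rem}

We need three estimates, all proved in Appendix~\ref{app:A}.

\begin{lem}\label{lem:1}
The gradient $\nabla F$ is $L_F$-Lipschitz.
\end{lem}

\begin{lem}\label{lem:2}
The error $e_i=\tilde\nabla F_i(w)-\nabla F_i(w)$ satisfies
\begin{equation*}
\E\|e_i\|^2\le\sigma_F^2/3,\qquad \|\E e_i\|\le b:=\min\{2L\sqrt v,\ \rho v\}.
\end{equation*}
\end{lem}

\begin{lem}\label{lem:3}
The deviations $\delta_i=\nabla F_i(w)-\nabla F(w)$ satisfy $\frac1n\sum_i\|\delta_i\|^2\le\gamma_F^2/2$.
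\end{lem}

\subsection{Analysis of Convergence Bound}

The network enters through three numbers:
\begin{gather*}
r=\max_k\E\|a_k\|^2,\qquad \lambda=n\max_k\|\Cov(a_k)\|,\\
\chi=\sqrt n\,\max_k\|\E a_k-\mathbf 1/n\|,
\end{gather*}
where $\mathbf 1$ is the all-ones vector. When the BS averages the decoded updates, $r=\max_k\E[1/|S_k|]$. The number $\lambda$ measures how much the weights fluctuate, and $\chi^2$ is the largest chi-square divergence of their mean from the uniform weights.

\begin{thm}\label{thm:1}
Under Assumptions~\ref{as:1}--\ref{as:4}, let $\alpha\in(0,1/L]$ and $\beta\in(0,1/L_F]$. For every $K\ge1$, the iteration \eqref{eq:update} satisfies
\begin{equation}\label{eq:main}
G_K\le\frac{2\Delta}{\beta K}+\beta L_FV+(b+\chi\gamma_F)^2,
\end{equation}
where $V=\frac13(r+2\lambda)\sigma_F^2+\lambda\gamma_F^2$.
\end{thm}

\begin{IEEEproof}
The argument is given in Appendix~\ref{app:B}.
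\end{IEEEproof}

Since $V\le\max\{r,\lambda\}(\sigma_F^2+\gamma_F^2)$ and $b^2\le4L^2v$, the bound differs from \eqref{eq:claim} in three essential ways. The noise is multiplied by moments of the actual weights, the sampling bias is not multiplied by $Q$, and unequal links contribute $\chi\gamma_F$.

\subsection{Discussions}

Call the links \emph{symmetric} if the distribution of every $S_k$ is invariant under permutations of the UEs. Uniform scheduling over independent, identically distributed channels with equal powers is an example.

\begin{cor}\label{cor:1}
In the setting of Theorem~\ref{thm:1}, the following hold.

(a) For the deterministic weights $a_k^i=U_k^i$,
\begin{equation*}
G_K\le\frac{2\Delta}{\beta K}+\frac Q3\beta L_F\sigma_F^2+\big(b+\gamma_F\sqrt{nQ-1}\big)^2.
\end{equation*}

(b) If the BS averages the decoded updates and the links are symmetric, then
\begin{equation*}
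G_K\le\frac{2\Delta}{\beta K}+r\beta L_F(\sigma_F^2+\gamma_F^2)+b^2.
\end{equation*}

(c) If, in addition to (b), $|S_k|\ge2n/3$ in every round and
\begin{equation}\label{eq:batch}
\Din\ge n\rho^2\alpha^2\sigma_G^2/L^2,
\end{equation}
then \eqref{eq:claim} holds as printed.
\end{cor}

\begin{IEEEproof}
(a) Here $\lambda=0$, $r\le Q$ and $\chi^2=nr-1$.

(b) Symmetry gives $\chi=0$ and $Q=1/n$. The matrix $\Cov(a_k)$ is permutation invariant and annihilates $\mathbf 1$, so it is a multiple of $I-\mathbf 1\mathbf 1^\top/n$. Its trace is $\E\|a_k\|^2-1/n$. Hence $\lambda=(nr-1)/(n-1)\le r$ for $n\ge2$, while $\lambda=0$ for $n=1$.

(c) If $n\le2$, every UE is decoded, so $r=Q$ and $\lambda=0$. If $n\ge3$, then $r\le3Q/2$ and $\lambda\le1/(2n-2)\le3Q/4$. In both cases $V\le Q(\sigma_F^2+\gamma_F^2)$. Finally, \eqref{eq:batch} gives $b^2\le\rho^2v^2\le QL^2v$.
\end{IEEEproof}

\begin{cor}\label{cor:2}
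In the setting of Theorem~\ref{thm:1}, suppose that $\chi\gamma_F\le\sqrt\epsilon/4$. Then $G_K\le\epsilon$ whenever
\begin{equation*}
\Din\ge\frac{4\rho\alpha^2\sigma_G^2}{\sqrt\epsilon},\qquad
\beta L_FV\le\frac\epsilon4,\qquad K\ge\frac{4\Delta}{\beta\epsilon}.
\end{equation*}
\end{cor}

\begin{IEEEproof}
The three terms of \eqref{eq:main} are at most $\epsilon/2$, $\epsilon/4$ and $\epsilon/4$.
\end{IEEEproof}

\begin{rem}
For symmetric links it therefore suffices to use $\mathcal O(\epsilon^{-2})$ rounds, $\Din=\mathcal O(\epsilon^{-1/2})$ and $\Dout=\Dhes=1$. Corollary~1 of~\cite{you} takes $K$, $\beta$ and the batch sizes of orders $\epsilon^{-3}$, $\epsilon^2$ and $\epsilon^{-1}$. By \eqref{eq:main}, that choice gives $G_K=\mathcal O(\epsilon+\chi^2\gamma_F^2)$, and Proposition~\ref{prop:2} shows that the second term cannot be removed.
\end{rem}

\section{Counterexamples}\label{sec:4}

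Both examples have $m=1$ and $w_0=0$, and every $f_i$ is bounded below.

\subsection{Effect of the Sampled Data}

\begin{prop}\label{prop:1}
For every $n$, every common inner batch size $D$ and every rational $\eta\in(0,1]$, there is an instance with identical UEs, $L=1$, $\rho=\eta$ and $v=\pi^2/2$ such that
\begin{equation*}
G_K\ge\eta^2/2\ge b^2/49
\end{equation*}
for all $\beta$, all $K$ and all weights.
\end{prop}

\begin{IEEEproof}
Take $l_i(w;x)=x\sin w$ and $\alpha=\pi/4$. Let a fraction $p=(2-\eta)/(4D)$ of the data points equal $2-4D$, and let the others equal $2$. The data have mean $\eta$ and variance $16D^2p(1-p)\le8D$. Thus $f_i(w)=\eta\sin w$, and the assumptions hold with $L=1$, $\rho=B=\eta$, $\sigma_G^2=\sigma_H^2=8D$ and $\gamma_G=\gamma_H=0$.

An inner batch containing $N$ points of the first kind has mean $2-4N$. At $w=0$ it gives $\tilde\theta_i=N\pi-\pi/2$, where every sample gradient $x\cos\tilde\theta_i$ vanishes. So $\tilde\nabla F_i(0)=0$ for every choice of batches, and $w_k=0$ for all $k$. However,
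\begin{equation*}
F'(0)=\eta\cos(\pi\eta/4)\ge\eta/\sqrt2.
\end{equation*}
The second inequality follows from $b\le\rho v=\eta\pi^2/2$ and $\pi^4<98$.
\end{IEEEproof}

Suppose that all UEs are decoded, so that $Q=1/n$. As $K\to\infty$ and then $\beta\to0$, the right side of \eqref{eq:claim} tends to $\pi^2/(2n)$. Hence \eqref{eq:claim} fails once $n\eta^2>\pi^2$, and it fails by an arbitrarily large factor as $n$ grows. Condition \eqref{eq:batch} reads $n\eta^2\le2/\pi^2$ here, so it is sharp up to an absolute constant.

For a numerical case, give each of $n=20$ UEs the dataset $\{2,2,2,-2\}$, and use batches of size one, $\beta=10^{-3}$ and $K=10^5$. With the exact variances $\sigma_G^2=\sigma_H^2=3$ we have $\Delta<1$, $L_F<4.8$, $v<1.86$ and $\sigma_F^2<91$. The left side of \eqref{eq:claim} equals $0.5$, while its right side is below $0.16$.

\subsection{Effect of the Network}

\begin{prop}\label{prop:2}
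There is an absolute constant $\kappa>0$ with the following property. Let the $a_k$ have any common distribution. If $\chi>0$, there is an instance with $\sigma_G=\sigma_H=0$ and $\gamma_F>0$ such that, for all $\beta\in(0,1/L_F]$,
\begin{equation}\label{eq:low1}
\lim_{K\to\infty}G_K\ge\kappa\chi^2\gamma_F^2.
\end{equation}
If $\lambda>0$, there is such an instance with
\begin{equation}\label{eq:low2}
\lim_{K\to\infty}G_K\ge\kappa\beta L_F\lambda\gamma_F^2.
\end{equation}
\end{prop}

\begin{IEEEproof}
Define $\psi$ by $\psi(0)=\psi'(0)=0$ and
\begin{equation*}
\psi''(t)=\min\{1,\max\{0,3-|t|\}\},
\end{equation*}
so that $\psi(t)=t^2/2$ on $[-2,2]$. Choose a nonzero $c\in[-1,1]^n$ with $\sum_ic_i=0$, and set $l_i(w;x)=\psi(w-c_i)$ and $\alpha=1/2$. Both $\psi'$ and $\psi''$ are $1$-Lipschitz, and a $1$-Lipschitz map does not increase variance. So the assumptions hold with $L=\rho=1$, $B=5/2$, $\sigma_G=\sigma_H=0$ and $\gamma_G^2=\gamma_H^2=\|c\|^2/n$. In particular, $L_F=21/4$ and $\gamma_F^2<197\gamma_G^2$.

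On $[-1,1]$ we have $F_i'(w)=(w-c_i)/4$ and $F'(w)=w/4$. The iteration is therefore
\begin{equation*}
w_{k+1}=(1-\beta/4)w_k+(\beta/4)\,c^\top a_k,
\end{equation*}
and it stays in $[-1,1]$. Since $a_k$ is independent of $w_k$, the mean and the variance of $w_k$ obey contracting affine recursions. Their limits give
\begin{equation*}
\lim_{K\to\infty}G_K=\frac1{16}\Big[(c^\top\E a_0)^2+\frac{\beta}{8-\beta}\,c^\top\Cov(a_0)c\Big].
\end{equation*}
For \eqref{eq:low1}, take $c$ parallel to $\E a_0-\mathbf 1/n$, which makes $(c^\top\E a_0)^2=\chi^2\gamma_G^2$. For \eqref{eq:low2}, take a top eigenvector of $\Cov(a_0)$. It is orthogonal to $\mathbf 1$ and makes $c^\top\Cov(a_0)c=\lambda\gamma_G^2$. In both cases $\kappa=10^{-6}$ suffices.
\end{IEEEproof}

In these instances the right side of \eqref{eq:claim} tends to $Q\beta L_F\gamma_F^2$ as $K\to\infty$. This has two consequences.
\begin{itemize}
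\item If $\chi>0$, then \eqref{eq:low1} contradicts \eqref{eq:claim} for small $\beta$. This happens, for instance, when two UEs are always decoded and a third is decoded with probability $1/2$. It also happens for any fixed non-uniform weights $a_k^i=U_i$.
\item If one uniformly chosen UE is decoded in each round, then $\lambda=1$ and $Q=1/n$. So \eqref{eq:low2} contradicts \eqref{eq:claim} for large $n$.
\end{itemize}
Together with Proposition~\ref{prop:1}, this shows that Corollary~\ref{cor:1}(c) becomes false if we drop the symmetry, the bound on $|S_k|$, or condition \eqref{eq:batch}, while keeping the other two.

\begin{rem}
The three failures match three steps in the appendix of~\cite{you}. The random weights are replaced by $U_k^i$, which loses $\lambda$. The sum $\sum_iU_i\nabla F_i$ is treated as $(\sum_iU_i)\nabla F$ in an inner product, which loses $\chi$. The squared norm of a weighted sum of $n$ biases is bounded by $Q$ times the bound for one of them, whereas the Cauchy--Schwarz inequality gives $nQ$.
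\end{rem}

\section{Conclusions}\label{sec:5}

The convergence bound of~\cite{you} does not hold in the generality claimed. We have replaced it by a bound for the same algorithm that is valid for all decoding probabilities and batch sizes, and we have recovered the printed inequality under three conditions, none of which can be omitted. The proof needs only the mean and the variance of a single round. Two errors remain however small the learning rate is: one is reduced by larger inner batches, and the other by equalizing the expected aggregation weights.

\appendices

\section{Proofs of the Lemmas}\label{app:A}

Recall the factors in \eqref{eq:factors}. Since $\alpha L\le1$, we have $\|A_i\|\le2$, and $\theta_i$ is $2$-Lipschitz in $w$. Also $\|g_i\|\le B$. Each lemma is an application of
\begin{equation}\label{eq:id}
A'g'-Ag=(A'-A)g'+A(g'-g).
\end{equation}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:1}]
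Apply \eqref{eq:id} to the factors of $\nabla F_i$ at two points. As $A_i$ is $\alpha\rho$-Lipschitz and $g_i$ is $2L$-Lipschitz, $\nabla F_i$ is $(\alpha\rho B+4L)$-Lipschitz. So is the average $\nabla F$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:2}]
The point $\tilde\theta_i$ has mean $\theta_i$ and variance at most $v$. Given $\tilde\theta_i$, the vector $\tilde g_i$ has mean $\nabla f_i(\tilde\theta_i)$ and variance at most $\sigma_G^2/\Dout$. Therefore
\begin{equation*}
\E\|\tilde g_i-g_i\|^2\le s,\qquad \E\|\tilde g_i\|^2\le B^2+s.
\end{equation*}
By \eqref{eq:id}, $e_i=(\tilde A_i-A_i)\tilde g_i+A_i(\tilde g_i-g_i)$. Given $\tilde g_i$, the second term is fixed, and the first is a centred batch mean of vectors with variance at most $\alpha^2\sigma_H^2\|\tilde g_i\|^2/\Dhes$. Hence
\begin{gather*}
\E\|e_i\|^2\le(B^2+s)\alpha^2\sigma_H^2/\Dhes+4s=\sigma_F^2/3,\\
\E e_i=A_i\,\E[\nabla f_i(\tilde\theta_i)-\nabla f_i(\theta_i)].
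\end{gather*}
The difference in brackets has norm at most $L\|\tilde\theta_i-\theta_i\|$, so $\|\E e_i\|\le2L\sqrt v$. By Taylor's formula, it is also within $\frac\rho2\|\tilde\theta_i-\theta_i\|^2$ of the centred vector $\nabla^2f_i(\theta_i)(\tilde\theta_i-\theta_i)$, so $\|\E e_i\|\le\rho v$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:3}]
Define $A,\theta,g$ by \eqref{eq:factors} with $f$ in place of $f_i$. Then $\|A\|\le2$. Inserting $\nabla f_i(\theta)$ and using $\alpha L\le1$ gives
\begin{equation*}
\|g_i-g\|\le\|\nabla f_i(w)-\nabla f(w)\|+\|\nabla f_i(\theta)-\nabla f(\theta)\|.
\end{equation*}
Neither $w$ nor $\theta$ depends on $i$. By \eqref{eq:id}, Assumption~\ref{as:4} and the triangle inequality, the root mean square over $i$ of $\|A_ig_i-Ag\|$ is thus at most $\alpha B\gamma_H+4\gamma_G$. A mean square deviation is smallest about the mean, so
\begin{align*}
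\tfrac1n\textstyle\sum_i\|\delta_i\|^2&\le(\alpha B\gamma_H+4\gamma_G)^2\\
&\le\tfrac32\alpha^2B^2\gamma_H^2+48\gamma_G^2\le\gamma_F^2/2,
\end{align*}
as required.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:1}}\label{app:B}

Condition on $w_k=w$, and write $a=a_k$ and $\nabla F=\nabla F(w)$. We may suppose that every UE draws its batches, whether or not it is decoded. By \eqref{eq:update}, $w_{k+1}=w-\beta u$ with
\begin{equation*}
u=\nabla F+\sum_ia^i(\delta_i+e_i).
\end{equation*}

\emph{Mean.} Since $\sum_i\delta_i=0$,
\begin{equation*}
\E u-\nabla F=\sum_i\E a^i\,\E e_i+\sum_i\Big(\E a^i-\frac1n\Big)\delta_i.
\end{equation*}
By Lemmas~\ref{lem:2} and~\ref{lem:3} and the Cauchy--Schwarz inequality, this vector has norm at most $b+\chi\gamma_F$.

\emph{Variance.} The $e_i$ are independent of one another and of $a$. Conditioning on $a$ and using the same two lemmas, we get
\begin{align*}
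\Var u&=\sum_i\E[(a^i)^2]\Var e_i+\Var\sum_ia^i(\delta_i+\E e_i)\\
&\le\frac r3\sigma_F^2+\frac\lambda n\sum_i\|\delta_i+\E e_i\|^2\\
&\le\frac r3\sigma_F^2+2\lambda\Big(\frac{\gamma_F^2}2+\frac{\sigma_F^2}3\Big)=V.
\end{align*}
The second line applies $\Var(c^\top a)\le\|\Cov(a)\|\,\|c\|^2$ in each coordinate.

\emph{Descent.} By Lemma~\ref{lem:1} and $\beta L_F\le1$,
\begin{align*}
&\frac2\beta\big(\E F(w_{k+1})-F(w)\big)\\
&\quad\le-2\langle\nabla F,\E u\rangle+\beta L_F\big(\|\E u\|^2+\Var u\big)\\
&\quad\le-\|\nabla F\|^2+\|\E u-\nabla F\|^2+\beta L_FV\\
&\quad\le-\|\nabla F\|^2+(b+\chi\gamma_F)^2+\beta L_FV.
\end{align*}
Take full expectations and average over $k=0,\dots,K-1$. The left side telescopes to a quantity that is at least $-2\Delta/(\beta K)$, which proves \eqref{eq:main}.\hfill$\blacksquare$

\end{document}
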